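\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On linear regression for set-valued data in $\mathcal{K}_{\mathcal{C}}(\mathbb{R}^d)$:\\ least squares is minimax and adaptive in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear regression between random sets has been studied through particular parametric formulas, mostly for intervals. This paper treats the class of all maps between compact convex sets that preserve Minkowski averages and inclusion. The class is infinite-dimensional as soon as the sets are planar. For a bounded predictor in $\R^d$ and a bounded response in $\R^m$, we prove that the minimax squared prediction error has exact order $n^{-(d+2)/(2d+1)}$, and we determine the exact order for every number $p$ of predictors. Least squares attains it with no tuning parameter and no assumption on the smoothness or the shape of the sets. Under an eigenvalue condition on the design, the same estimator has error $O(p\log n/n)$ when the classical model $B+\sum_j a_jX_j$ holds. The estimator can be obtained from a quadratic program of polynomial size, and its coefficient of determination is asymptotically normal.
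\end{abstract}

%==========================================================================
\section{Introduction}
Many linear regression models are available for interval-valued data; examples are found in \cite{Diamond90}, \cite{Gil07}, \cite{GR07}, \cite{Neto10}, \cite{Blanco11} and \cite{SR15}. Sun and Li \cite{SL14} observe that the subject lacks an agreed mathematical foundation, and they name interpretability, computation and asymptotic theory among its unresolved issues. They work with random sets, a framework that makes sense in any dimension. We take up the general question that their work suggests: what is a linear relationship between random convex sets, and how well can it be learned from data?

We first fix the notation. Write $\K^d=\mathcal{K}_{\mathcal{C}}(\R^d)$ for the non-empty compact convex subsets of $\R^d$, with Minkowski addition and the Hausdorff metric $\rho_H$. Let $\B^d$ be the unit ball and $|K|=\max_{x\in K}|x|$. The support function $s_K(v)=\max_{x\in K}\ip{x}{v}$ is additive in $K$, and $K\subset K'$ exactly when $s_K\le s_{K'}$. The Aumann mean of a random set $X$ is determined by $s_{\E X}=\E s_X$. With $\sigma$ the uniform probability on the relevant sphere, errors in $\K^m$ are measured, as in \cite{SL14}, by
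\begin{equation*}
 \delta^2(K,K')=m\int_{S^{m-1}}\left(s_K-s_{K'}\right)^2\dd\sigma .
\end{equation*}
For intervals this is the squared difference of the centers plus that of the radii. We refer to \cite{Schneider14} for convex geometry.

Earlier work on regression with sets can be divided according to the type of the predictor. When the predictor is a set, the regression map is given by a few coefficients. The basic example is
\begin{equation}\label{classical}
 \E(Y|X)=B+a_1X_1+\cdots+a_pX_p,\qquad a_j\in\R,
\end{equation}
with a set $B$ as intercept. It goes back to \cite{Diamond90}, and it is treated for intervals in \cite{Gil07,SL14} and for sets in $\R^d$ in \cite{GR07}. For intervals, \cite{Neto10,Blanco11} let the center and the radius have different slopes, and \cite{SR15} allows every affine map of the cone of intervals. That cone is two-dimensional, so the model stays parametric. When the predictor is a point, limit theory and nonparametric methods are available for set-valued responses; see \cite{BM08,Aswani19}, and \cite{Guntuboyina12} for the optimal estimation of a single convex set. Neither line of work gives a rate for a general linear relationship between sets in dimension $d\ge2$. There the predictor, the response and the unknown map all range over infinite-dimensional spaces.

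This paper solves that problem for the maps that preserve averages and inclusion. First, we find the minimax rate, up to constant factors, for all $n$ and $p$, and show that least squares attains it. With one predictor the rate is $n^{-1}$ for intervals, $n^{-4/5}$ for planar sets and $n^{-5/7}$ for solids. It is faster than $n^{-1/2}$ in every dimension, and the dimension of the response affects only the constant. Second, we show that under a design condition the same estimator is within a logarithm of the parametric rate when (\ref{classical}) is true, so that little is lost by not assuming (\ref{classical}). Third, we reduce its computation to a convex quadratic program. Finally, we obtain the limit distribution of the coefficient of determination defined in \cite{SL14}.

The closest results that we know of concern neural networks. If the predictor is a segment $[0,x]$, then $s_{[0,x]}(v)=\ip{x}{v}_+$, and a linear functional of the segment is a shallow ReLU network. For these networks the exponent $(d+2)/(2d+1)$ is known, with upper bounds that carry logarithmic factors \cite{PN23,YZ24}. It rests on the approximation of zonoids and of ridge functions \cite{Matousek96,SX24,Siegel23}, and our lower bound for $p=1$ reflects the same phenomenon. Those upper bounds use the special form of a ridge function. Our main geometric finding (Lemma \ref{lem:chain}) is that arbitrary convex sets are no harder than segments. Its proof applies the net of Dudley \cite{Dudley74} and Bronshtein and Ivanov \cite{BI75} to the \emph{mean} of the sample, and shows that this one net linearizes all the sets of the sample, in mean square, to order $3/2$.

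Section 2 defines the model and the estimator. Section 3 states the statistical results, and Section 4 contains concluding remarks. The proofs are given in the first appendix and the lemmas on which they rest in the second.

%==========================================================================
\section{The proposed model}
\subsection{Model specification}
Operations and inclusions between $p$-tuples $K=(K_1,\dots,K_p)$ are understood componentwise.

\begin{definition}
The class $\F$ consists of all maps $F:(\K^d)^p\to\K^m$ that are

\textbf{i.} affine: $F(tK+(1-t)K')=tF(K)+(1-t)F(K')$ for $0\le t\le1$;

\textbf{ii.} monotone: $K\subset K'$ implies $F(K)\subset F(K')$.
\end{definition}

The first property says that the relationship survives averaging of the data. The second says that more precise inputs give a more precise output. The class contains the maps (\ref{classical}), the matrix models $B+\sum_jA_jK_j$, their mixtures over bounded random matrices, and maps that dilate a fixed body by a width or another first-order mixed volume of $K_j$. For $d=m=1$ it consists of the maps with center and radius
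\begin{equation*}
 F^c=b+\sum_j(\alpha_jK_j^c+\gamma_jK_j^r),\qquad F^r=\mu+\sum_j\beta_jK_j^r,\qquad \mu\ge0,\quad \beta_j\ge|\alpha_j|+|\gamma_j| .
\end{equation*}
The model of \cite{SL14} has $\gamma_j=0$ and $\beta_j=|\alpha_j|$. It also permits $\mu<0$, which is excluded here because every prediction is required to be a set.

In general the regression coefficients are measures. The following representation is classical in substance; see Firey \cite{Firey76}.

\begin{proposition}\label{prop:rep}
Let $F\in\F$ and $B=F(\{0\},\dots,\{0\})$. For each $u\in S^{m-1}$ there are unique finite nonnegative measures $\mu_{1,u},\dots,\mu_{p,u}$ on $S^{d-1}$ such that
\begin{equation}\label{rep}
 s_{F(K)}(u)=s_B(u)+\sum_{j=1}^p\int s_{K_j}\dd\mu_{j,u}.
\end{equation}
\end{proposition}

Thus $\mu_{j,u}$ records which directions of the $j$th predictor drive the extent of the response in direction $u$.

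We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $(\K^d)^p\times\K^m$. The components of $X$ are written $X^{(1)},\dots,X^{(p)}$. The standing assumption, for a fixed $r\in(0,1)$, is the following.

\medskip
\noindent\textbf{(A)} Almost surely $X^{(j)}\subset\B^d$ and $Y\subset\B^m$, and each mean $\E X^{(j)}$ contains a ball of radius $r$.
\medskip

The individual sets may be smooth, polyhedral or of lower dimension, and the predictors may be arbitrarily dependent. We say that \emph{the model holds} if $\E(Y|X)=F_0(X)$ for some $F_0\in\F$. As in \cite{SL14}, no Hukuhara difference is required to exist. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,m,r$.

\subsection{Least squares estimate (LSE)}
Put
\begin{equation*}
 L(F)=\E\,\delta^2(Y,F(X)),\qquad L_n(F)=\frac1n\sum_{i=1}^n\delta^2(Y_i,F(X_i)).
\end{equation*}
Under (A), $L$ has a minimizer $F_*$ in $\F$ (Lemma \ref{lem:bound}). The excess risk is $\Ex(F)=L(F)-L(F_*)$. When the model holds, $\Ex(F)=\E\,\delta^2(F(X),F_0(X))$.

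\begin{definition}
An LSE is an estimator $\hat F$ with values in $\F$ such that
\begin{equation}\label{lse}
 L_n(\hat F)\le\inf_{F\in\F}L_n(F)+\frac1n .
\end{equation}
\end{definition}

There is no penalty, bandwidth or norm constraint, and $r$ need not be known. Our proofs use (\ref{lse}) only on the event $\Omega_n$ that each sample mean $\overline{X^{(j)}}$ contains a ball of radius $r/2$. Hoeffding's inequality, applied on an $r/8$-net of the sphere, gives
\begin{equation}\label{omega}
 P(\Omega_n^c)\le Cp\,e^{-cn}.
\end{equation}

\subsection{Computation}
Least squares in (\ref{classical}) involves the $2^p$ sign patterns of the coefficients. The larger class $\F$ is convex, and the minimization over it reduces to a finite problem.

\begin{proposition}\label{prop:qp}
There is a convex quadratic program, with at most $p(2n)^{C(d,m)}$ variables and linear constraints, whose solution defines a map $\hat F\in\F$. Under (A), this map satisfies (\ref{lse}) on $\Omega_n$ for all $n\ge n_0(d,m,r)$. All results below on the LSE apply to it.
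\end{proposition}

%==========================================================================
\section{Properties of LSE}
\subsection{Minimax optimality}
Define
\begin{equation*}
 \psi(n,p)=
 \begin{cases}
 p^{\frac{3}{2d+1}}\;n^{-\frac{d+2}{2d+1}}, & p\le\sqrt n,\\[4pt]
 \min\left\{1,\sqrt{\log(ep/\sqrt n)/n}\right\}, & p>\sqrt n .
 \end{cases}
\end{equation*}
The next two theorems form the main result. The first does not assume that the model holds.

\begin{theorem}\label{thm:upper}
Assume (A). For all $n,p\ge1$, every LSE satisfies
\begin{equation*}
 \E\big[\Ex(\hat F)I_{\Omega_n}\big]\le C\psi(n,p)\qquad\text{and}\qquad \E\min\{1,\Ex(\hat F)\}\le C\psi(n,p).
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $n,p\ge1$,
\begin{equation*}
 \inf_{\tilde F}\ \sup\ \E\min\{1,\Ex(\tilde F)\}\ge c\,\psi(n,p).
\end{equation*}
The infimum is over all estimators, with values in $\F$ or not. The supremum is over the distributions that satisfy (A) and for which the model holds. If $p\le\sqrt n$, it may be restricted to those of the form $Y=F(X)+\epsilon$, with $F\in\F$ and $\epsilon$ a random set independent of $X$.
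\end{theorem}

The last sentence concerns the additive error of \cite{Gil07,GR07}, which \cite{SL14} relaxes. It shows that for $p\le\sqrt n$ the relaxation costs nothing in the minimax rate over $\F$. For $d=1$, $\psi$ is the rate of convex aggregation \cite{Tsybakov03}, which least squares is known to attain in that setting \cite{Lecue13}. The LSE needs no tuning because positivity of the coefficients bounds their total size. The same mechanism is known for nonnegative least squares \cite{SH13}.

For intervals, all affine maps can be estimated at once, as in \cite{SR15}. In higher dimensions some condition beyond affinity is indispensable.

\begin{proposition}\label{prop:nomono}
Let $d\ge2$ and $p=1$. Suppose that (A) holds, but that $F_0$ is only known to be continuous and affine and to map subsets of $\B^d$ to subsets of $\B^m$. Then the minimax value of $\E\,\delta^2(\tilde F(X),F_0(X))$ is at least $c$ for every $n$.
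\end{proposition}

\subsection{Adaptation to the classical models}
Let $G$ be a standard normal vector in $\R^d$. For a signed measure $\nu$ on $S^{d-1}$, put
\begin{equation*}
 \|\nu\|_*^2=\Big|\int v\dd\nu(v)\Big|^2+\E\Big(\int|\ip{G}{v}|\dd\nu(v)\Big)^2 .
\end{equation*}
For $\kappa\in(0,1]$, consider the following condition on the design.

\medskip
\noindent\textbf{(D)} For all signed measures $\nu_1,\dots,\nu_p$,\quad $\Var\big(\sum_j\int s_{X^{(j)}}\dd\nu_j\big)\ge\kappa\sum_j\|\nu_j\|_*^2$.
\medskip

For intervals, (D) says exactly that the covariance matrix of the $2p$ centers and radii has smallest eigenvalue at least $\kappa$. In any dimension it holds for independent segments whose endpoints are independent and uniform in a ball. To see this, note that if one law dominates $\pi_0$ times another, then every variance under the first is at least $\pi_0$ times the variance under the second. One may therefore take the segment to be $z+[-\rho\theta,\rho\theta]$, with $z$ and $\rho\theta$ independent and uniform in small balls and $|\theta|=1$. Conditioning on $\theta$ then gives (D). For independent predictors, (D) is preserved when arbitrary independent random sets are added to them, and, with a smaller $\kappa$, when their laws are mixed with any other laws. Examples include sums of independent random segments and convex hulls of a geometric number of uniform points.

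\begin{theorem}\label{thm:adapt}
Assume (A), (D) and $m\ge d$. Suppose that
\begin{equation*}
 \E(Y|X)=B+\sum_{j=1}^pa_jA_jX^{(j)},
\end{equation*}
where $B\in\K^m$, $a_j\in\R$, and each $m\times d$ matrix $A_j$ has its $d$ singular values in $[\kappa,1]$. Then every LSE over the whole class $\F$ satisfies
\begin{equation*}
 \E\min\{1,\Ex(\hat F)\}\le C(d,m,r,\kappa)\,\frac{p\log(2n)}{n}.
\end{equation*}
\end{theorem}

Taking $A_j=I$ gives (\ref{classical}), with coefficients of either sign or zero. The result resembles the adaptation of univariate convex regression to affine functions \cite{GS15}. Here a single logarithm suffices in every dimension.

\subsection{Sums of squares and $R^2$}
Following \cite{SL14}, let $SST=\sum_i\delta^2(Y_i,\overline Y)$, $SSR=nL_n(\hat F)$ and $R^2=1-SSR/SST$. The population value is $R_*^2=1-L(F_*)/\Var(Y)$, where $\Var(Y)=\E\,\delta^2(Y,\E Y)$. It is the largest share of the variance of $Y$ that a map in $\F$ can explain.

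\begin{corollary}\label{cor:r2}
Fix $p$ and a distribution that satisfies (A) and has $\Var(Y)>0$. Then $\sqrt n(R^2-R_*^2)$ converges in distribution to a centered normal law with variance
\begin{equation*}
 \Var\left[\delta^2(Y,F_*(X))-(1-R_*^2)\,\delta^2(Y,\E Y)\right]\big/\Var(Y)^2 .
\end{equation*}
\end{corollary}

%==========================================================================
\section{Concluding remarks}
Preservation of averages and of inclusion is enough to support a theory of linear regression for convex sets in all dimensions. Least squares over the resulting class is minimax, always predicts a convex set, and under (D) is nearly parametric at the models used so far.

Three questions are left open. We have not determined the optimal rate in the Hausdorff metric. We do not know whether the logarithm in Theorem \ref{thm:adapt} is needed. The program of Proposition \ref{prop:qp} has polynomial size for fixed $d$ and $m$, but the exponent is large, and a practical algorithm would be valuable.

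%==========================================================================
\section{Appendix: Proofs}
We write $P$ and $P_n$ for population and sample averages. On $\R^n$ we use the inner product $\ip{f}{g}_n=n^{-1}\sum_if_ig_i$ and its norm $\|\cdot\|_n$. Inside these, a function of $X$ stands for the vector of its sample values.

\subsection{Proof of Proposition \ref{prop:rep}}
\begin{proof}
The function $K\mapsto s_{F(K)}(u)-s_B(u)$ is affine and vanishes at $(\{0\},\dots,\{0\})$. It is therefore positively homogeneous and additive, and it splits as $\sum_j\phi_j(K_j)$. The formula $s_K-s_{K'}\mapsto\phi_j(K)-\phi_j(K')$ defines a linear functional on the differences of support functions, which is positive by monotonicity. These differences include the constants and are dense in $C(S^{d-1})$. The Riesz representation theorem gives (\ref{rep}).
\end{proof}

\subsection{Proof of Proposition \ref{prop:qp}}
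\begin{proof}
Apply Lemma \ref{lem:smooth} with $\eta=(2n)^{-2}$ in dimensions $d$ and $m$, obtaining maps $S_d$ and $S_m$. In dimension $d$ let $t(K)=(s_K(v_a))_{a\le N}$ and $\mathcal C_d=\{t(K):K\in\K^d\}$. Define $\mathcal C_m$ in the same way, and regard $S_m$ as a map on $\mathcal C_m$.

A vector $t$ lies in $\mathcal C_d$ if and only if $\sum_ac_at_a\ge0$ for every relation $\sum_ac_av_a=0$ with at most one negative coefficient. Necessity is sublinearity. For sufficiency, Farkas' lemma and linear programming duality show that $\{x:\ip{x}{v_a}\le t_a\text{ for all }a\}$ is a non-empty polytope with support values $t_a$. Every relation is a sum of relations of minimal support whose signs agree with its own, and these have at most $d+1$ terms. So $\mathcal C_d$ is defined by at most $CN^{d+1}$ linear inequalities, and similarly for $\mathcal C_m$.

Let $\F'$ consist of the maps
\begin{equation*}
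 K\mapsto S_m\Big(b+\sum_j\Phi_j\,t(K_j)\Big),\qquad b\in\mathcal C_m,\quad \Phi_j\ge0\text{ entrywise},\quad \Phi_j\mathcal C_d\subset\mathcal C_m .
\end{equation*}
Then $\F'\subset\F$. By Farkas' lemma, the last constraint says that $\Phi_j^T$ maps each defining inequality of $\mathcal C_m$ to a nonnegative combination of those of $\mathcal C_d$. With the multipliers as extra variables, minimizing $L_n$ over $\F'$ is a convex quadratic program of the stated size. Its minimum is attained because it is bounded below.

On $\Omega_n$, Lemma \ref{lem:bound} gives $\inf_\F L_n=\inf_{\F_M}L_n$. For $F\in\F_M$, the map $K\mapsto S_mF(S_dK_1,\dots,S_dK_p)$ has the displayed form with $\Phi_j\ge0$, by (\ref{rep}). Moreover $b+\lambda\Phi_jt\in\mathcal C_m$ for all $t\in\mathcal C_d$ and $\lambda\ge0$, so $\Phi_j\mathcal C_d\subset\mathcal C_m$. This map is within $C\eta$ of $F$ in the Hausdorff metric on subsets of $\B^d$. Hence $\min_{\F'}L_n\le\inf_\F L_n+C\eta$, which gives (\ref{lse}) for $n\ge n_0$. For $n<n_0$ the risk bounds hold after enlarging $C$, since $\hat F\in\F_M$ on $\Omega_n$.
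\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
By Lemma \ref{lem:sym}, the first bound follows if we show, for every $u$ and every realization of $X_1,\dots,X_n$, that
\begin{equation}\label{goal}
 \E_\varepsilon\sup_{f\in\mathcal G_u}Q(f)\le C\psi(n,p).
\end{equation}
Each $f\in\mathcal G_u$ is a constant plus $\sum_j\int s_{X^{(j)}}\dd\nu_j$, where the total variations of the $\nu_j$ sum to at most $2M$. Only $n$ values of $f$ matter, so by Carath\'eodory's theorem we may take the $\nu_j$ finitely supported.

For each $j$, apply Lemma \ref{lem:chain} to the sample of the $j$th predictor, with $U=S^{d-1}$, $\tau=2$ and $b=1$. This gives sets $D_{j,\ell}$ for $\ell\ge1$. Let $D_{j,0}$ be an orthonormal basis of the range of the corresponding linear map $H_{v_0}$. Since $\|H_{v_0}v\|_n\le1$, every $f\in\mathcal G_u$ can be written as
\begin{equation}\label{expand}
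 f=\text{constant}+\sum_{\ell\ge0}\sum_{j=1}^p\sum_{e\in D_{j,\ell}}\theta_e\,e,\qquad
 \sum_{j=1}^p\sum_{e\in D_{j,\ell}}|\theta_e|\le C2^{-3\ell/2},\qquad |D_{j,\ell}|\le C2^{(d-1)\ell}.
\end{equation}
We now use Lemma \ref{lem:offset}.

\textbf{Case I: $p\le\sqrt n$.} If $d=1$, then $\mathcal G_u$ lies in a space $V$ of dimension at most $2p+1$, and (\ref{goal}) follows. If $d\ge2$, let $\ell_0\ge0$ be the largest integer with $2^{\ell_0}\le(n/p^2)^{1/(2d+1)}$. Let $V$ be spanned by the constants and the levels $\ell\le\ell_0$. Give each vector of level $\ell>\ell_0$ the weight $w=d(\ell-\ell_0)$. Then $\dim V+\sum\exp(-w)\le Cp2^{(d-1)\ell_0}$ and $\sum|\theta|\sqrt w\le C2^{-3\ell_0/2}$. Hence
\begin{equation*}
 \E_\varepsilon\sup_{\mathcal G_u}Q\le C\left(\frac{p\,2^{(d-1)\ell_0}}{n}+\frac{2^{-3\ell_0/2}}{\sqrt n}\right)\le C\psi(n,p).
\end{equation*}

\textbf{Case II: $p>\sqrt n$.} Let $V$ be the constants, put $\lambda=\log(ep/\sqrt n)\ge1$, and give level $\ell\ge0$ the weight $w=\lambda+d\ell$. Then $\sum\exp(-w)\le C\sqrt n$ and $\sum|\theta|\sqrt w\le C\sqrt\lambda$. So the left side of (\ref{goal}) is at most $C\sqrt{\lambda/n}$. It is also at most $\Lambda^2/4$, and (\ref{goal}) follows.

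For the second bound, use (\ref{omega}) and $\psi\ge1/n$. If $\log p\le cn/2$, then $P(\Omega_n^c)\le C/n\le C\psi$. Otherwise $\psi$ is bounded below by a positive constant, and the claim is trivial.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let the predictors be independent copies of $r\B^d+(1-r)[-\rho\theta,\rho\theta]$, with $\rho$ uniform on $[0,1]$ and $\theta$ uniform on $S^{d-1}$, independently. Write $\mathsf Cg(\theta)=\int|\ip{\theta}{v}|g(v)\dd\sigma(v)$, and let $\|\cdot\|$ be the norm of $L_2(\sigma)$. Conditioning on $\theta$ gives
\begin{equation}\label{varlow}
 \Var\Big(\int s_{X^{(j)}}\,g\dd\sigma\Big)\ge\frac{(1-r)^2}{12}\|\mathsf Cg\|^2 .
\end{equation}
Below we use compact families of regression maps whose squared diameter, in the loss $\E\,\delta^2$, is at most $m$. Replacing an estimator by a nearest member of the family gives a loss of at most $\min\{m,4\Ex\}\le4m\min\{1,\Ex\}$. So it suffices to bound the untruncated risk of estimators with values in the family.

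\textbf{Case I: $p\le\sqrt n$.} Let $k=\lfloor(n/p^2)^{1/(2d+1)}\rfloor$. For $d\ge2$, place smooth bumps on antipodal pairs of caps of radius $c/k$. This gives $N\ge ck^{d-1}$ even functions $g_a:S^{d-1}\to[0,1]$ with disjoint supports, $\|g_a\|^2\ge ck^{1-d}$ and $\|\nabla g_a\|\le Ck\|g_a\|$. Every $g=\sum_a\omega_ag_a$ satisfies $\|\nabla g\|\le Ck\|g\|$. So at least half of $\|g\|^2$ is carried by spherical harmonics of even degree $\ell\le2Ck$. On the harmonics of even degree $\ell$, the cosine transform $\mathsf C$ is multiplication by a number of modulus at least $c(1+\ell)^{-(d+2)/2}$ \cite[Section 3.4]{Groemer96}. Therefore
\begin{equation}\label{coslow}
 \Big\|\mathsf C\sum_a\omega_ag_a\Big\|^2\ge c\,k^{-(2d+1)}\sum_a\omega_a^2 .
\end{equation}
For $d=1$ this holds with $N=1$ and $g_1=1$.

For $\omega\in[-1,1]^{pN}$, define
\begin{equation*}
 f_\omega(K)=\frac1{4p}\sum_{j=1}^p\int s_{K_j}\Big(1+\sum_a\omega_{j,a}g_a\Big)\dd\sigma .
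\end{equation*}
The weight in parentheses is even and takes values in $[0,2]$. Hence $f_\omega\ge0$, $f_\omega\B^m\in\F$ and $f_\omega(X)\le1/2$. Let $Y=f_\omega(X)\B^m+\zeta\B^m$, where $\zeta$ is independent of $X$ with density $4\sin^2(2\pi t)$ on $[0,1/2]$. This density is $C^1$ on $\R$ and has finite Fisher information $I_0$. Condition (A) and the model hold.

Define the symmetric matrix $\Gamma$ by $P(f_\omega-f_{\omega'})^2=(\omega-\omega')^T\Gamma(\omega-\omega')$. By independence, (\ref{varlow}) and (\ref{coslow}), all its eigenvalues are at least $cp^{-2}k^{-(2d+1)}\ge c/n$.

Give the coordinates of $\omega$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$. Let $\dot\ell$ be the gradient in $\omega$ of the logarithm of the joint density of $\omega$ and the data. Then $\E\dot\ell\dot\ell^T=\pi^2I+nI_0\Gamma$, and integration by parts gives $\E(\tilde\omega-\omega)\dot\ell^T=I$ for every bounded estimator $\tilde\omega$. The Cauchy--Schwarz inequality yields the van Trees bound (see \cite{GL95})
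\begin{equation*}
 \E(\tilde\omega-\omega)(\tilde\omega-\omega)^T\succeq(\pi^2I+nI_0\Gamma)^{-1}.
\end{equation*}
The Bayes risk is thus at least $m\,\mathrm{tr}\,[\Gamma(\pi^2I+nI_0\Gamma)^{-1}]\ge cpN/n\ge c\psi(n,p)$.

\textbf{Case II: $p>\sqrt n$.} If $p<16\sqrt n$, apply Case I to the first $\lfloor\sqrt n\rfloor$ predictors. Otherwise we follow the argument for convex aggregation \cite{Tsybakov03}. Let $\lambda=\log(ep/\sqrt n)$ and $k=\lceil\sqrt{n/\lambda}\,\rceil$. Then $k\le p/8$ and $\log(p/k)\ge\lambda/2$. By \cite[Lemma 4.10]{Massart07}, there are at least $e^{ck\lambda}$ subsets $T\subset\{1,\dots,p\}$ of size $k$ whose pairwise symmetric differences exceed $k/2$.

For $a\in(0,1/2]$ put $f_T(K)=\frac14+\frac ak\sum_{j\in T}\int s_{K_j}\dd\sigma$, so that $f_T(X)\in[\frac14,\frac34]$. Let $Y=\B^m$ with conditional probability $f_T(X)$, and $Y=\{0\}$ otherwise. The regression map is $f_T\B^m\in\F$. By (\ref{varlow}), $ca^2/k\le P(f_T-f_{T'})^2\le2a^2/k$ for $T\ne T'$. The Kullback--Leibler divergences between the laws of the sample are at most $Cna^2/k\le Ca^2k\lambda$. For a small constant $a$, Fano's lemma in Birg\'e's form \cite[Chapter 2]{Massart07} gives a risk of at least $c/k\ge c\psi(n,p)$.
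\end{proof}

\subsection{Proof of Proposition \ref{prop:nomono}}
\begin{proof}
Fix a plane through the origin. Let $\lambda_K$ be the length measure, on the unit circle of this plane, of the projection of $K$. It is Minkowski linear and weakly continuous in $K$, and its mass is at most $2\pi$ for $K\subset\B^d$ \cite{Schneider14}. So $F_g(K)=(2\pi)^{-1}\left(\int g\dd\lambda_K\right)\B^m$ is admissible for every continuous $g$ with values in $[0,1]$.

Let $X=r\B^d+(1-r)[-\theta,\theta]$, with $\theta$ uniform on the circle. Split $[0,\pi)$ into $N=2n$ equal arcs. Put $g(t)=\frac12(1+\omega_a\sin2Nt)$ on the $a$th arc, with independent random signs $\omega_a$, and extend $g$ with period $\pi$. Then $F_g(X)=q\,\B^m$, where $q=r/2+2(1-r)g(\theta^\perp)/\pi$. Let $Y=\B^m$ with conditional probability $q$, and $Y=\{0\}$ otherwise. At least half of the arcs contain no observed $\pm\theta_i^\perp$, and their signs remain uniform given the data. Hence the Bayes risk is at least $c$.
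\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}
\begin{proof}
Constants may now depend on $\kappa$. Take $F_*=F_0$. Fix $u$ with $A_j^Tu\ne0$ for all $j$, which holds for almost every $u$. The measures of $F_0$ in (\ref{rep}) are point masses, possibly zero, at $v_j=\pm A_j^Tu/|A_j^Tu|$. The sign is that of $a_j$, and is taken to be $+$ if $a_j=0$.

Let $f\in\mathcal G_u$ correspond to a map $F\in\F_M$ with measures $\mu_j$. Let $\tau$ run over the numbers $2,1,\frac12,\dots$ that are at least $1/n$; there are at most $C\log(2n)$ of them. Put
\begin{equation*}
 q_{j,\tau}=\mu_j\{v:\tau/2<|v-v_j|\le\tau\}.
\end{equation*}
Since $Pf^2\ge\Var f(X)$, condition (D) and Lemma \ref{lem:cert} give
\begin{equation}\label{curv}
 Pf^2\ge c\sum_{j,\tau}\tau^3q_{j,\tau}^2 .
\end{equation}

Condition on the sample. Let $b_{j,\tau}=b(v_j,\tau)$ be the number that Lemma \ref{lem:osc} associates with $\overline{X^{(j)}}$. Apply Lemma \ref{lem:chain} to the $j$th predictor on the cap $\{|v-v_j|\le\tau\}$, with base point $v_j$ and $b=b_{j,\tau}$. Give the vectors of level $\ell$ the weight $w=d\ell$. Let $V$ be spanned by the constants and the ranges of the $p$ maps $H_{v_j}$. Then $\dim V\le1+pd$, and the sum of $\exp(-w)$ over all $j$, $\tau$ and all levels is at most $Cp\log(2n)$.

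The part of $\mu_j$ that is not counted in any $q_{j,\tau}$ lies within $1/n$ of $v_j$. Moving these parts to the points $v_j$ changes $f$ by at most $M/n$, and so changes $Q(f)$ by at most $C/n$. Mass at $v_j$ contributes a vector in $V$. Expand the rest, shell by shell, as in (\ref{expand}). Lemma \ref{lem:offset} gives
\begin{equation*}
 Q(f)\le Z+\frac Cn+\frac{C}{\sqrt n}\sum_{j,\tau}b_{j,\tau}^{1/2}\,\tau^{3/2}q_{j,\tau},\qquad \E_\varepsilon Z\le\frac{Cp\log(2n)}n ,
\end{equation*}
where $Z$ does not depend on $f$. Subtract half of (\ref{curv}) and maximize over each $q_{j,\tau}$. Since $b_{j,\tau}\ge1$, the result is
\begin{equation*}
 \sup_{f\in\mathcal G_u}\Big[Q(f)-\tfrac12Pf^2\Big]\le Z+\frac Cn\sum_{j,\tau}b_{j,\tau}.
\end{equation*}

When $u$ is uniform, $v_j$ has the law of the direction of a centered normal vector with covariance $\Sigma=A_j^TA_j$. Its density with respect to $\sigma$ is $(\det\Sigma)^{-1/2}(v^T\Sigma^{-1}v)^{-d/2}\le\kappa^{-d}$. By Lemma \ref{lem:osc}, $\int b_{j,\tau}\dd\sigma(u)\le C$ for every sample. Lemma \ref{lem:sym} and (\ref{omega}) complete the proof.
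\end{proof}

\subsection{Proof of Corollary \ref{cor:r2}}
\begin{proof}
By Lemma \ref{lem:sym}, (\ref{goal}) and (\ref{omega}), $L_n(\hat F)-L_n(F_*)=O_P(\psi)$. This is $o_P(n^{-1/2})$, because $(d+2)/(2d+1)>1/2$. Also $SST/n=P_n\delta^2(Y,\E Y)-\delta^2(\overline Y,\E Y)$, and the last term is $O_P(1/n)$. The central limit theorem and the delta method now apply to the ratio of $P_n\delta^2(Y,F_*(X))$ and $P_n\delta^2(Y,\E Y)$.
\end{proof}

%==========================================================================
\section{Appendix II: Lemmas}
Put $M=45\sqrt m/r$. Let $\F_M$ be the set of $F\in\F$ with $|s_B(u)|+\sum_j\mu_{j,u}(S^{d-1})\le M$ for all $u$.

\begin{lemma}\label{lem:bound}
Assume (A). Every $F\in\F$ with $L(F)\le m+1$ lies in $\F_M$. On $\Omega_n$ the same holds with $L_n$ in place of $L$. Consequently $F_*$ exists and lies in $\F_M$, and $\hat F\in\F_M$ on $\Omega_n$.
\end{lemma}
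\begin{proof}
Let $\bar K$ be the tuple of population or sample means, so that $\bar K_j\supset z_j+\frac r2\B^d$ for some points $z_j$. By (\ref{rep}), $F(\bar K)$ is the corresponding mean of $F(X)$. Jensen's inequality and the triangle inequality give $\delta(F(\bar K),\{0\})\le\sqrt m+\sqrt{m+1}\le3\sqrt m$. If $x\in K\in\K^m$, then $\delta^2(K,\{0\})\ge m\int\ip{x}{u}_+^2\dd\sigma=|x|^2/2$. Hence $|F(\bar K)|\le5\sqrt m$.

By monotonicity, $F((z_j+\frac r2\B^d)_j)$ and $F((\{z_j\})_j)$ are both contained in $F(\bar K)$. Their support functions at $u$ differ by $\frac r2\sum_j\mu_{j,u}(S^{d-1})$. So $\sum_j\mu_{j,u}(S^{d-1})\le20\sqrt m/r$. Then (\ref{rep}) at $\bar K$ gives $|s_B(u)|\le25\sqrt m/r$, and $F\in\F_M$.

The constant map $\{0\}$ has $L\le m$ and $L_n\le m$. The maps in $\F_M$ are uniformly Lipschitz for $\rho_H$, so $\F_M$ is compact under locally uniform convergence by the theorems of Blaschke and Arzel\`a--Ascoli. The remaining claims follow.
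\end{proof}

For the next lemma, let $K_1,\dots,K_n\in\K^d$ be arbitrary subsets of $\B^d$, with mean $\bar K$. For each unit vector $v$, fix points $x_i(v)\in K_i$ with $\ip{x_i(v)}{v}=s_{K_i}(v)$. Their mean $\bar x(v)$ is a support point of $\bar K$ in direction $v$. Put $\mathbf s(v)=(s_{K_i}(v))_{i\le n}$, and define linear maps $H_w:\R^d\to\R^n$ by $H_wy=(\ip{x_i(w)}{y})_{i\le n}$.

\begin{lemma}\label{lem:chain}
Let $v_0\in U\subset S^{d-1}$, $\tau>0$ and $b\ge1$. Suppose that $|v-v_0|\le\tau$ and $|\bar x(v)-\bar x(v_0)|\le b\tau$ for all $v\in U$. Then there are sets $D_\ell$, $\ell\ge1$, of at most $C2^{(d-1)\ell}$ unit vectors of $(\R^n,\|\cdot\|_n)$ such that every $v\in U$ has an expansion
\begin{equation*}
 \mathbf s(v)=H_{v_0}v+\sum_{\ell\ge1}\sum_{e\in D_\ell}\theta_e\,e,\qquad \sum_{e\in D_\ell}|\theta_e|\le C\,b^{1/2}(2^{-\ell}\tau)^{3/2}.
\end{equation*}
The constant $C$ depends only on $d$.
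\end{lemma}
\begin{proof}
Let $\Psi(v)=v+\bar x(v)/b$, which is a boundary point of the body $\B^d+\bar K/b$. We first show that
\begin{equation}\label{key}
 \|\mathbf s(v)-H_wv\|_n^2\le b\,|\Psi(v)-\Psi(w)|^3 .
\end{equation}
The $i$th coordinate of $\mathbf s(v)-H_wv$ is $g_i=\ip{x_i(v)-x_i(w)}{v}$. Since $x_i(v)$ and $x_i(w)$ are support points,
\begin{equation*}
 0\le g_i\le\ip{x_i(v)-x_i(w)}{v-w}\le2|v-w| .
\end{equation*}
Hence the mean $\bar g$ of the $g_i$ satisfies $0\le\bar g\le\ip{\bar x(v)-\bar x(w)}{v-w}$. With $t=|\Psi(v)-\Psi(w)|$, expanding the square gives $t^2\ge|v-w|^2+2\bar g/b$. So $\max_ig_i\le2t$ and $\bar g\le bt^2/2$. Since $\|g\|_n^2\le\bar g\max_ig_i$, (\ref{key}) follows.

Next, $\Psi(U)$ lies in the ball of radius $2\tau$ about $\Psi(v_0)$, and on the boundary of the intersection of that ball with $\B^d+\bar K/b$. The nearest point map of this intersection is $1$-Lipschitz, and it maps the boundary of the ball onto the boundary of the intersection. So for $t\le2\tau$, a $t$-separated subset of $\Psi(U)$ has at most $C(\tau/t)^{d-1}$ points.

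Let $t_\ell=2^{1-\ell}\tau$ and $N_0=\{v_0\}$. For $\ell\ge1$, let $N_\ell\subset U$ be maximal with $t_\ell$-separated images under $\Psi$. Then $|N_\ell|\le C2^{(d-1)\ell}$. Given $v\in U$, choose $w_\ell\in N_\ell$ with $|\Psi(v)-\Psi(w_\ell)|\le t_\ell$. By (\ref{key}),
\begin{equation*}
 \mathbf s(v)=H_{v_0}v+\sum_{\ell\ge1}(H_{w_\ell}-H_{w_{\ell-1}})v,\qquad \|(H_{w_\ell}-H_{w_{\ell-1}})v\|_n\le Cb^{1/2}t_\ell^{3/2}.
\end{equation*}
We have $|\Psi(w_\ell)-\Psi(w_{\ell-1})|\le3t_\ell$, and $\Psi(N_{\ell-1})$ is $2t_\ell$-separated in $\R^d$. So at most $C|N_\ell|$ pairs $(w_\ell,w_{\ell-1})$ occur as $v$ varies. For each pair, put into $D_\ell$ an orthonormal basis of the range of $H_{w_\ell}-H_{w_{\ell-1}}$. This range has dimension at most $d$, and the lemma follows.
\end{proof}

Let $\varepsilon\in\R^n$ have independent symmetric $\pm1$ coordinates, independent of the data. Put $\Lambda=20M+8$ and
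\begin{equation*}
 Q(f)=\Lambda\ip{\varepsilon}{f}_n-\|f\|_n^2 .
\end{equation*}
This is the offset Rademacher process of \cite{LRS15}. The next proof uses Maurey's random rounding \cite{Pisier81} together with a weighted union bound, in the manner of \cite{HCB08}.

\begin{lemma}\label{lem:offset}
Let $V\subset\R^n$ be a subspace, $(e_k)$ a countable family with $\|e_k\|_n\le1$, and $w_k\ge1$. There is a random variable $Z$ with $\E Z\le2\Lambda^2\left(\dim V+\sum_k\exp(-w_k)\right)/n$ such that
\begin{equation*}
 Q\Big(f_0+\sum_k\theta_ke_k\Big)\le Z+\Lambda\sqrt{2/n}\,\sum_k|\theta_k|\sqrt{w_k}
\end{equation*}
for all $f_0\in V$ and all summable $(\theta_k)$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V$. Then $Q(f)=Q(\Pi f)+Q(f-\Pi f)$. The first term is at most $\Lambda^2\|\Pi\varepsilon\|_n^2/4$, which has mean $\Lambda^2\dim V/(4n)$. Replacing $e_k$ by $e_k-\Pi e_k$, we may assume that $V=\{0\}$. By continuity it suffices to treat finitely supported $(\theta_k)$.

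Let $\beta=2n/\Lambda^2$. Then $\E\exp(\beta Q(g))\le1$ for each fixed $g$. Put $\eta_k=\sqrt{w_k/\beta}$. For finitely supported integer sequences $z$, let $g_z=\sum_kz_k\eta_ke_k$, and define
\begin{equation*}
 Z=\frac1\beta\log\sum_z\exp\Big(\beta Q(g_z)-\sum_kw_k|z_k|\Big).
\end{equation*}
By Jensen's inequality, $\E Z\le\beta^{-1}\sum_k\log\left(1+2/(\exp(w_k)-1)\right)\le4\beta^{-1}\sum_k\exp(-w_k)$.

Given $f=\sum_k\theta_ke_k$, round the numbers $\theta_k/\eta_k$ to adjacent integers $z_k$, independently and without bias. Then $\E_z|z_k|=|\theta_k|/\eta_k$ and $\Var(z_k)\le|\theta_k|/\eta_k$. Therefore
\begin{equation*}
 Q(f)=\E_zQ(g_z)+\E_z\|g_z-f\|_n^2\le Z+\sum_k|\theta_k|\Big(\frac{w_k}{\beta\eta_k}+\eta_k\Big)=Z+\Lambda\sqrt{2/n}\sum_k|\theta_k|\sqrt{w_k}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:sym}
Assume (A). Let $\mathcal G_u$ be the class of functions $K\mapsto s_{F(K)}(u)-s_{F_*(K)}(u)$, $F\in\F_M$. Then
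\begin{equation*}
 \E\Big[\big(\Ex(\hat F)+|L_n(\hat F)-L_n(F_*)|\big)I_{\Omega_n}\Big]\le\frac5n+2m\int\E\sup_{f\in\mathcal G_u}\Big[Q(f)-\tfrac12Pf^2\Big]\dd\sigma(u).
\end{equation*}
\end{lemma}
\begin{proof}
The suprema are measurable because $\F_M$ is compact. Let $\xi_u=s_Y(u)-s_{F_*(X)}(u)$, and put
\begin{equation*}
 W_u(f)=8(P_n-P)(\xi_uf)+Pf^2-4P_nf^2 .
\end{equation*}
On $\Omega_n$, let $\hat f_u\in\mathcal G_u$ correspond to $\hat F$, and let $\Delta=L_n(F_*)-L_n(\hat F)\ge-1/n$. Expanding the squares gives
\begin{equation*}
 \Ex(\hat F)+4\Delta=m\int\left[W_u(\hat f_u)+6P(\xi_u\hat f_u)\right]\dd\sigma(u).
\end{equation*}
Since $F_*$ minimizes $L$ over the convex class $\F$, we have $\int P(\xi_u\hat f_u)\dd\sigma\le0$. Also $|\Delta|\le4\Delta+5/n$, and $\sup_{\mathcal G_u}W_u\ge W_u(0)=0$. It remains to bound $\E\sup_{\mathcal G_u}W_u$.

Let $\phi(f)=8\xi_uf-3f^2$. Then $W_u(f)=(P_n-P)\phi(f)-P_nf^2-2Pf^2$. Introduce an independent sample with averages $P_n'$. Jensen's inequality and a random exchange of paired observations give
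\begin{align*}
 \E\sup W_u&\le\E\sup\left[(P_n-P_n')\phi(f)-P_nf^2-P_n'f^2-Pf^2\right]\\
 &\le2\,\E\sup\left[\ip{\varepsilon}{\phi(f)}_n-\|f\|_n^2-\tfrac12Pf^2\right].
\end{align*}
As $|f|\le2M$ and $|\xi_u|\le M+1$, each coordinate $\phi_i(f_i)$ is $\Lambda$-Lipschitz in $f_i$. For any bounded functional $a$, symmetry in $f$ and $g$ gives
\begin{equation*}
 \sup_{f,g}\left[\phi_i(f_i)-\phi_i(g_i)+a(f)+a(g)\right]\le\sup_{f,g}\left[\Lambda(f_i-g_i)+a(f)+a(g)\right].
\end{equation*}
This is the usual contraction step. Averaging over one sign at a time, it lets us replace $\phi(f)$ by $\Lambda f$.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $K\in\K^d$ be a subset of $\B^d$, with support points $x(v)$. For $\tau>0$, let $y$ be uniform in $4\tau\B^d$, and put
\begin{equation*}
 b(v_0,\tau)=1+2^d\tau^{-2}\left[\E s_K(v_0+y)-s_K(v_0)\right].
\end{equation*}
Then $b(v_0,\tau)\ge1$, and $|x(v)-x(v_0)|\le b(v_0,\tau)\tau$ whenever $|v-v_0|\le\tau$. Moreover $\int b(v_0,\tau)\dd\sigma(v_0)\le1+2^{d+3}$.
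\end{lemma}
\begin{proof}
The function $\varphi(z)=s_K(v_0+z)-s_K(v_0)-\ip{x(v_0)}{z}$ is convex and nonnegative, and $\E\varphi(y)$ is the bracket in the definition of $b$. For $|z|\le2\tau$, $\varphi(z)$ is at most the average of $\varphi$ over $z+2\tau\B^d$, hence at most $2^d\E\varphi(y)$. The vector $x(v)-x(v_0)$ is a subgradient of $\varphi$ at $v-v_0$. A step of length $\tau$ in its direction gives $\tau|x(v)-x(v_0)|\le2^d\E\varphi(y)$.

If $v_0$ is uniform and independent of $y$, then $v_0+y$ is rotation invariant. So the mean of the bracket is $(\E|v_0+y|-1)\int s_K\dd\sigma$. Here $0\le\int s_K\dd\sigma\le1$ and $\E|v_0+y|\le(1+16\tau^2)^{1/2}\le1+8\tau^2$.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $\mu$ be a finite nonnegative measure on $S^{d-1}$, and let $\nu$ differ from $\mu$ by a multiple of the point mass at $v_0$. For $\tau\in\{2,1,\frac12,\dots\}$, put $U_\tau=\{v:\tau/2<|v-v_0|\le\tau\}$. Then $\sum_\tau\tau^3\mu(U_\tau)^2\le C\|\nu\|_*^2$.
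\end{lemma}
\begin{proof}
Let $T=\ip{G}{v_0}$ and $g_v=|\ip{G}{v}|-\mathrm{sgn}(T)\ip{G}{v}$. Then $g_v\ge0$ and $g_{v_0}=0$. Consequently
\begin{equation}\label{shells}
 \sum_\tau\E\Big(\int_{U_\tau}g_v\dd\mu\Big)^2\le\E\Big(\int g_v\dd\mu\Big)^2=\E\Big(\int g_v\dd\nu\Big)^2\le2\|\nu\|_*^2 .
\end{equation}
Let $v\in U_\tau$ make the angle $\vartheta$ with $v_0$. The event $E_\tau=\{0<T<\tau\}$ has probability between $c\tau$ and $\tau$. On it, $g_v=2(T\cos\vartheta+T'\sin\vartheta)_-$, where $T'$ is standard normal and independent of $T$.

If $\vartheta\le3\pi/4$, then $\sin\vartheta=|v-v_0|\cos(\vartheta/2)\ge\tau/6$, and $g_v\ge2\tau$ on $E_\tau\cap\{T'\le-12\}$. If $\vartheta>3\pi/4$, then $\tau=2$, and $g_v\ge1$ on $\{1<T<2,\ T'\le0\}$. In both cases $\E[g_vI_{E_\tau}]\ge c\tau^2$. By the Cauchy--Schwarz inequality,
\begin{equation*}
 \E\Big(\int_{U_\tau}g_v\dd\mu\Big)^2\ge\frac{\left(c\tau^2\mu(U_\tau)\right)^2}{P(E_\tau)}\ge c^2\tau^3\mu(U_\tau)^2 .
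\end{equation*}
Together with (\ref{shells}), this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:smooth}
For $\eta\in(0,1)$ there are $N\le C\eta^{-3(d-1)}$ unit vectors $v_a$ that positively span $\R^d$, and continuous functions $k_a\ge0$ on $S^{d-1}$, with the following property. For every $K\in\K^d$, the function $\sum_as_K(v_a)k_a$ is the support function of a set $S_dK$, and $\rho_H(S_dK,K)\le C\eta|K|$.
\end{lemma}
\begin{proof}
For $d=1$ take $S_1K=K$. Otherwise choose a complete simplicial fan whose cones have angular diameter at most $\tau\le1$, with $N\le C\tau^{1-d}$ unit generators $v_a$. Let $\tilde s_K$ be linear on each cone and equal to $s_K$ at the generators. It is a combination of the values $s_K(v_a)$ with nonnegative coefficient functions. The difference $\tilde s_K-s_K$ is nonnegative and is unchanged by translations of $K$. Taking $0\in K$ shows that it is at most $C\tau\,\mathrm{diam}K$ on the sphere.

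For positively homogeneous $f$, let $Jf(x)=\int f(x+\eta|x|z)\chi(z)\dd z$, where $\chi$ is a fixed smooth radial probability density supported in $\{1/2\le|z|\le1\}$. The operator $J$ maps support functions to support functions \cite[Theorem 3.4.1]{Schneider14}. On the sphere, set
\begin{equation*}
 s_{S_dK}=J\tilde s_K+\eta\int\tilde s_K\dd\sigma=Js_K+\Big[J(\tilde s_K-s_K)+\eta\int\tilde s_K\dd\sigma\Big].
\end{equation*}
The first term in the bracket has $C^2$ norm at most $C\eta^{-2}\tau\,\mathrm{diam}K$. The second is a constant of size at least $c\eta\,\mathrm{diam}K$. If $\tau$ is a small enough constant multiple of $\eta^3$, the homogeneous extension of the bracket has a nonnegative Hessian, so the bracket is a support function. The required form and the bound on $\rho_H$ follow from the definition.
\end{proof}

%==========================================================================
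\end{document}
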